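# Mining evolving data streams for frequent patterns by counting only the borderline ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Laur, Nock, Symphor and Poncelet obtain perfect precision, or perfect recall, from $m$ stored transactions by shifting the support threshold $\theta$ by $\sqrt{\ln(N/\delta)/(2m)}$. Here $N$ counts candidate patterns and $\delta$ is the risk. We show that $N$ can be replaced by four times a bound on the number of patterns *observed* within $O(\sqrt{\ln(8/\delta)/m})$ of $\theta$. This holds for every countable pattern language and for independent transactions under arbitrary drift, and it extends to dependent streams of bounded memory. If the band around $\theta$ is empty, no shift is needed and both kinds of error vanish, at risk $\delta$. For independent transactions, the shift and the width of the band have asymptotically optimal leading constants. On every i.i.d. stream, for $\delta\le1/20$ and above a mild minimum sample size, the band becomes empty within a constant factor of any sample size at which plain mining is exact.

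*Keywords:* Data streams; Concentration inequalities; Martingales; Precision; Recall

## 1. Introduction

A miner that stores part of a stream sees only estimates of the supports of its patterns. Some patterns therefore fall on the wrong side of the threshold. Laur et al. [1] remove one kind of error, with high probability, by moving the threshold by an amount $\varepsilon$ given by a union bound. Later methods replace the union bound by the VC dimension [3,4] or by Rademacher averages [5]. The shell bounds of learning theory [6] use the histogram of the observed values.

All these methods pay for patterns observed far from the threshold. Such caution looks necessary: among enough rare patterns, one will seem frequent by chance. We show that this accident leaves a trace. When it is likely, many patterns are also observed very close to the threshold, whatever the dependence between patterns. It is therefore enough to inspect one thin band of observed supports, whose width does not depend on the language.

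Section 2 describes the problem. Section 3 gives the new values of $\varepsilon$, their optimality, and their extension to dependent streams. Section 4 works out an example on which the methods above find nothing, while the new one certifies the exact answer. Section 5 reviews related works and Section 6 concludes. Three proofs are deferred to the Appendix.

## 2. Problem statement

Let $X$ be a countable *language* of patterns, fixed before the data are seen. Patterns may be itemsets, sequential patterns, subgraphs, or any other objects that either occur or do not occur in a transaction. The user fixes a support $0<\theta<1$ and a risk $0<\delta<1$. A miner can err in two ways:

1. it reports a pattern whose true support is below $\theta$;
2. it omits a pattern whose true support is at least $\theta$.

The precision $\mathtt P$ equals 1 when the first error is absent, and the recall $\mathtt R$ equals 1 when the second is absent. As in [1], we want:

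(a) the chosen criterion to equal 1 with probability at least $1-\delta$;

(b) the threshold to move as little as possible, which protects the other criterion.

The shift must be computable from the stored data. We assume nothing about the size or the VC dimension of $X$, or about the dependence between patterns.

## 3. Our approach

The stored window is $S=(x_1,\dots,x_m)$. Until Section 3.4 the transactions are independent. Each has its own unknown distribution, so the drift is arbitrary. Let $\xi_i(T)\in\{0,1\}$ indicate whether $T$ occurs in $x_i$, and let $p_i(T)=\mathbb E\,\xi_i(T)$.

**Definition 1.** The observed and true supports of $T$ are
$$\rho_S(T)=\frac1m\sum_{i=1}^m\xi_i(T),\qquad \rho_X(T)=\frac1m\sum_{i=1}^m p_i(T).$$
We write $X_\theta=\{T\in X:\rho_X(T)\ge\theta\}$ and $S_{\theta'}=\{T\in X:\rho_S(T)\ge\theta'\}$.

Under drift, $\rho_X$ is the moving average used in [1]. Put
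$$\mathrm{kl}(y,a)=y\ln\frac ya+(1-y)\ln\frac{1-y}{1-a},$$
with the value $+\infty$ if $y\notin[0,1]$. For $y\in[0,1]$,
$$2(y-a)^2\le \mathrm{kl}(y,a)\le\frac{(y-a)^2}{a(1-a)}.\tag{1}$$

We use two classical bounds for a sum $Z$ of $m$ independent $\{0,1\}$-valued variables. Hoeffding's inequality [7] states that, for $\varepsilon\ge0$,
$$\mathbb EZ\ge m\theta\ \Longrightarrow\ \Pr[Z\le m(\theta-\varepsilon)]\le e^{-m\,\mathrm{kl}(\theta-\varepsilon,\theta)},\tag{2}$$
and symmetrically for the upper tail. Bernstein's inequality [8, Section 2.8] states that, if $\operatorname{Var}Z\le V$, then for each choice of sign
$$\Pr\big[\pm(Z-\mathbb EZ)>\sqrt{2Vt}+t/3\big]\le e^{-t}.\tag{3}$$
Inequality (3) also holds when the summands are multiplied by fixed signs.

### 3.1. Bands and threshold covers

Following [1], "$\forall^\delta,\ Q$" means that $Q$ holds with probability at least $1-\delta$. When $Q$ is an implication, this bounds the probability that its premise holds and its conclusion fails.

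**Definition 2.** $S$ is a **sup-$(\theta,\varepsilon)$-threshold cover** if $X_\theta\subseteq S_{\theta-\varepsilon}$. It is an **inf-$(\theta,\varepsilon)$-threshold cover** if $S_{\theta+\varepsilon}\subseteq X_\theta$.

The first property gives $\mathtt R=1$ and the second gives $\mathtt P=1$. Both survive intersection with any candidate set $S^*\subseteq X$, even one built from the data.

The covers of [1] bound the deviation of each pattern, and serve there to derive these two inclusions. We prove the inclusions directly. This matters, because they can hold with $\varepsilon=0$ while individual deviations are large (Section 4).

**Definition 3.** For $0<v<1$, put
$$t=\ln\frac8\delta,\qquad V=mv(1-v)+1,\qquad w(v,\delta)=\frac{1+\sqrt{2Vt}+t/3}{m}.$$
The **band** at level $v$ is
$$\mathcal B(v,\delta)=\{T\in X:\ |\rho_S(T)-v|\le w(v,\delta)\}.$$

The band is observable. Its half-width is about $\sqrt{2v(1-v)\ln(8/\delta)/m}$, that of a confidence interval for a *single* pattern.

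### 3.2. Finding $\varepsilon$

Our main tool is a union bound in which the number of events is replaced by an observed count.

**Lemma 1.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be a filtration. All events below belong to $\mathcal F_m$.*

*(i) For any event $A$, with $M_k=\Pr[A\mid\mathcal F_k]$, and any $y\ge0$,*
$$\Pr\big[A\cap\{\min\nolimits_kM_k\le y\}\big]\le y.$$

*(ii) For each $T$ in a countable set, let $\tau_T\in\{0,\dots,m,\infty\}$ be a stopping time, and let $E_T\subseteq\{\tau_T\le m\}$ and $I_T$ be events. Suppose that, on $\{\tau_T\le m\}$,*
$$\Pr[E_T\mid\mathcal F_{\tau_T}]\le h,\qquad \Pr[I_T\mid\mathcal F_{\tau_T}]\ge1-\eta.$$
*Let $A$ be the event that some $E_T$ occurs while at most $L$ of the $I_T$ occur. Then*
$$\Pr[A]\le2\eta+2Lh.$$

**Proof.** (i) Let $\kappa$ be the first $k$ with $M_k\le y$. Then
$$\Pr[A\cap\{\kappa=k\}]=\mathbb E[M_k\mathbf 1_{\kappa=k}]\le y\Pr[\kappa=k].$$
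Sum over $k$.

(ii) Write $a=\Pr[A]$. By (i),
$$\mathbb E\big[\mathbf 1_A\min\nolimits_kM_k\big]\ge\int_0^a(a-y)\,dy=\frac{a^2}2.$$
Partition $A$ into events $A_T\subseteq E_T$. On $A_T$ we have
$$\min\nolimits_kM_k\le M_{\tau_T}\le\eta+\Pr[A\cap I_T\mid\mathcal F_{\tau_T}].$$
Therefore
$$\frac{a^2}2\le\eta a+\sum_T\mathbb E\big[\mathbf 1_{E_T}\Pr[A\cap I_T\mid\mathcal F_{\tau_T}]\big]\le\eta a+h\sum_T\Pr[A\cap I_T]\le\eta a+hLa.$$
The second inequality conditions $\mathbf 1_{E_T}$ on $\mathcal F_{\tau_T}$. The third uses $\sum_T\mathbf 1_{I_T}\le L$ on $A$. Dividing by $a$, if it is nonzero, gives the claim. □

Now reveal the transactions one at a time, and let $\mathcal F_k$ be generated by the first $k$. The forecast of the final count of $T$ is
$$Y_k(T)=\mathbb E[m\rho_S(T)\mid\mathcal F_k]=\sum_{i\le k}\xi_i(T)+\sum_{i>k}p_i(T).$$
It travels from $m\rho_X(T)$ to $m\rho_S(T)$. For a level $v$, let $\tau_T$ be the first $k$ with $|Y_k(T)-mv|<1$, or $\infty$ if there is none. These forecasts appear only in the proofs.

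**Lemma 2.** *(i) If $v$ lies between $\rho_X(T)$ and $\rho_S(T)$, endpoints included, then $\tau_T\le m$.*

*(ii) On $\{\tau_T\le m\}$, we have $Y_{\tau_T}\le mv$ if $\rho_X(T)\le v$, and $Y_{\tau_T}\ge mv$ if $\rho_X(T)\ge v$.*

*(iii) On $\{\tau_T\le m\}$ and given $\mathcal F_{\tau_T}$, the count $m\rho_S(T)$ is a sum of $m$ independent $\{0,1\}$-valued variables, with mean $Y_{\tau_T}$ and variance at most $V$. Moreover,*
$$\Pr[T\in\mathcal B(v,\delta)\mid\mathcal F_{\tau_T}]\ge1-\delta/4.$$

**Proof.** The steps of $Y_k$ have size at most 1. If $Y_0\le mv$, the first value above $mv-1$ is thus at most $mv$. The case $Y_0\ge mv$ is symmetric. This proves (i) and (ii).

For (iii), the revealed indicators are constants and the others keep their independent distributions. With $\mu=Y_{\tau_T}$, concavity bounds the variance by $\mu(1-\mu/m)$. This function of $\mu$ is 1-Lipschitz on $[0,m]$, so it is at most $V$. Finally, apply (3) to both tails, and use $|\mu-mv|<1$ and $2e^{-t}=\delta/4$. □

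**Theorem 1.** *For every countable $X$, every independent stream, all $m\ge1$, $0<\theta,\delta<1$, and every integer $L\ge0$:*
$$\forall^\delta,\quad|\mathcal B(\theta,\delta)|\le L\ \Longrightarrow\ S\text{ is a sup-}(\theta,\varepsilon)\text{-threshold cover},$$
*for any fixed $\varepsilon\ge0$ with $4L\,e^{-m\,\mathrm{kl}(\theta-\varepsilon,\theta)}\le\delta$. In particular, one may take $\varepsilon=0$ if $L=0$, and otherwise*
$$\varepsilon=\sqrt{\frac1{2m}\ln\frac{4L}\delta}.\tag{4}$$

**Proof.** Take $v=\theta$. For each $T$ with $\rho_X(T)\ge\theta$, let
$$E_T=\{\rho_S(T)\le\theta-\varepsilon\},\qquad I_T=\{T\in\mathcal B(\theta,\delta)\}.$$
By Lemma 2 and (2), the hypotheses of Lemma 1(ii) hold with $\eta=\delta/4$ and $h=e^{-m\,\mathrm{kl}(\theta-\varepsilon,\theta)}$. The implication therefore fails with probability at most
$$\delta/2+2Lh\le\delta.\tag{5}$$
The value (4) is admissible by (1). □

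The same proof, applied to the patterns with $\rho_X(T)\le\theta$ and the events $E_T=\{\rho_S(T)\ge\theta+\varepsilon\}$, handles precision.

**Theorem 2.** *Under the same assumptions:*
$$\forall^\delta,\quad|\mathcal B(\theta,\delta)|\le L\ \Longrightarrow\ S\text{ is an inf-}(\theta,\varepsilon)\text{-threshold cover},$$
*for any fixed $\varepsilon\ge0$ with $4L\,e^{-m\,\mathrm{kl}(\theta+\varepsilon,\theta)}\le\delta$. In particular, one may take $\varepsilon=0$ if $L=0$, and (4) otherwise.*

For a candidate set $S^*$ fixed in advance, take as language $X_\theta\cap S^*$ or $S^*\setminus X_\theta$, and let $L$ be its size. This gives back the shifts of Theorems 1 and 2 of [1], up to the factor 4 inside the logarithm. Those shifts correspond to the extreme case in which every such candidate is borderline. At the other extreme, both errors disappear.

**Corollary 1.** $\forall^\delta,\quad\mathcal B(\theta,\delta)=\emptyset\ \Longrightarrow\ S_\theta=X_\theta$.

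**Proof.** With $L=0$, the bound (5) is $\delta/2$ for each of the two errors. □

The value of $L$ can also be read from the data.

**Corollary 2.** *For $j\ge1$, put $L_j=2^{j-1}-1$ and $\delta_j=\delta/(j(j+1))$. Take the first $j$ with $|\mathcal B(\theta,\delta_j)|\le L_j$, and compute $\varepsilon$ from $(L_j,\delta_j)$ as in Theorem 1 (respectively, Theorem 2). With probability at least $1-\delta$, if such a $j$ exists then $\mathtt R=1$ (respectively, $\mathtt P=1$).*

**Proof.** Apply the theorem for each $j$, and use $\sum_j\delta_j=\delta$. □

This choice adds $\ln(j(j+1))$, about $2\ln\ln L_j$, to the logarithm in (4) and to the parameter $t$ of the band.

Counting is wasteful when the band holds many nearly identical patterns. Rademacher averages account for such redundancy, and they too can be confined to one band. With independent uniform signs $\sigma_i$, let
$$\widehat R(\mathcal C)=\mathbb E_\sigma\sup_{T\in\mathcal C}\frac1m\sum_{i=1}^m\sigma_i\xi_i(T),\qquad\widehat R(\emptyset)=0.$$

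**Theorem 3.** *For every countable $X$, every independent stream, and any fixed $0<\varepsilon\le1-\theta$, with $v=\theta+\varepsilon/2$:*
$$\forall^\delta,\quad\varepsilon\ge2\widehat R(\mathcal B(v,\delta))+8w(v,\delta)\ \Longrightarrow\ S\text{ is an inf-}(\theta,\varepsilon)\text{-threshold cover}.$$
*The same holds for sup-threshold covers, with $0<\varepsilon\le\theta$ and $v=\theta-\varepsilon/2$.*

The proof is in Appendix A.1. As in Corollary 2, $\varepsilon$ may be selected from a fixed grid by dividing $\delta$ among the grid points.

### 3.3. Near optimality of the band method

We examine in turn the shift, the width of the band, and the sample size needed by Corollary 1.

Fix $\theta$, and let $m,L\to\infty$ with $\ln(L/\delta)=o(m)$; the risk $\delta$ may vary. The smallest shift allowed by Theorem 1 or 2 is then $(1+o(1))\varepsilon_0$, where
$$\varepsilon_0=\sqrt{2\theta(1-\theta)\ln(L/\delta)/m}.$$
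On a language of $L$ patterns the premise $|\mathcal B|\le L$ always holds. For any fixed $c>1$, Theorem 2 then reports a given pattern of true support $\theta+c\varepsilon_0$ with probability tending to 1. No technique can do this for $c<1$, whether or not it uses a threshold.

**Theorem 4.** *In this regime, fix $0<c<1$ and let $X$ consist of $L$ single items. Consider any technique, possibly randomized, that has $\mathtt P=1$ with probability at least $1-\delta$ on every i.i.d. stream. On some i.i.d. stream, an item of true support $\theta+c\varepsilon_0$ is reported with probability at most $\delta+o(1)$. Likewise, under the guarantee $\mathtt R=1$, some item of true support $\theta-c\varepsilon_0$ is discarded with probability at most $\delta+o(1)$.*

The proof is in Appendix A.2. Next, let $z_\delta$ be the upper $\delta$-quantile of the standard normal distribution.

**Theorem 5.** *Fix $\theta$, $0<\delta<1/2$ and $0<c<1$. For all large $m$, there is an i.i.d. stream on a finite language of single items, all infrequent, such that with probability greater than $\delta$:*

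- *no item is observed within $cz_\delta\sqrt{\theta(1-\theta)/m}$ of $\theta$, and*
- *some item has observed support 1.*

**Proof.** With probability $\theta-2/m$, a transaction contains all items. Otherwise it contains each item independently with probability $1/m$. All true supports are below $\theta$.

By the central limit theorem, the fraction of transactions of the first kind exceeds $\theta+cz_\delta\sqrt{\theta(1-\theta)/m}$ with a limiting probability greater than $\delta$. Every observed support is at least this fraction. For fixed $m$, the probability that some item occurs in every transaction tends to 1 with the number of items. □

Thus an empty band of that width justifies no nontrivial shift. As $m\to\infty$, the ratio of $w(\theta,\delta)$ to $z_\delta\sqrt{\theta(1-\theta)/m}$ tends to $\sqrt{2\ln(8/\delta)}/z_\delta$. This tends to 1 as $\delta\to0$, so the leading constant in Definition 3 is optimal.

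Theorems 4 and 5 concern worst cases. The next theorem holds on each i.i.d. stream separately. It says that certifying that plain mining is exact takes only a constant factor more data than plain mining needs to be exact.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Take any countable $X$, any i.i.d. stream, $0<\theta<1$, $0<\delta\le1/20$, and*
$$n\ge\frac{C\ln(8/\delta)}{\theta(1-\theta)}.$$
*Suppose that a sample of size $n$ satisfies $S_\theta=X_\theta$ with probability at least $1-\delta$. Then, for every $m\ge Cn$, a sample of size $m$ satisfies $\mathcal B(\theta,\delta)=\emptyset$ with probability at least $1-\delta$.*

The proof is in Appendix A.3.

### 3.4. Discussion

Lemma 1 uses neither independence nor exchangeability, so it also applies to dependent streams. Keep the definitions $\rho_X(T)=\mathbb E\rho_S(T)$ and $Y_k(T)=\mathbb E[m\rho_S(T)\mid\mathcal F_k]$. Say that the stream has **memory at most $\gamma$** if, for all $T$ and $k$, given $\mathcal F_{k-1}$, the forecast $Y_k(T)$ lies in an interval of length $\gamma$. This is the usual hypothesis of the martingale method [9]. Two examples follow.

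- *Markov streams, possibly with time-varying kernels.* Suppose that any two rows of each kernel are within total variation $\alpha<1$. Changing $x_k$ changes the forecast of $\xi_{k+j}(T)$ by at most $\alpha^j$. Hence $\gamma=1/(1-\alpha)$ is valid.
- *A uniform reservoir sample of an arbitrary fixed stream of length $n>m$*, listed in random order. Here $\rho_X$ is the exact support in the whole stream. Changing $\xi_k(T)$ changes $Y_k(T)$ by $1-(m-k)/(n-k)\in[0,1]$. Hence $\gamma=1$ is valid.

**Theorem 7.** *For a stream of memory at most $\gamma$, define the band with half-width*
$$w=\frac\gamma m+\gamma\sqrt{\frac{\ln(8/\delta)}{2m}}.$$
*Then Theorems 1 and 2 hold for any fixed $\varepsilon\ge0$ with $4Le^{-2m\varepsilon^2/\gamma^2}\le\delta$. Corollaries 1 and 2 hold with the same changes.*

**Proof.** Let $\tau_T$ be the first $k$ with $|Y_k(T)-m\theta|<\gamma$. The steps of $Y_k$ have size at most $\gamma$, so parts (i) and (ii) of Lemma 2 remain true. On $\{\tau_T\le m\}$, the Azuma–Hoeffding inequality [7] gives, for each sign,
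$$\Pr[\pm(Y_m-Y_{\tau_T})\ge s\mid\mathcal F_{\tau_T}]\le e^{-2s^2/(m\gamma^2)}.$$
Lemma 1(ii) thus applies with $\eta=\delta/4$ and $h=e^{-2m\varepsilon^2/\gamma^2}$. □

In practice, one mines the window at support $\theta-w$ and counts the patterns whose support is at most $\theta+w$. This has the cost of an ordinary mining run, which can be exponential. The guarantees concern one window. For an unbounded sequence of windows specified in advance, give the $j$th window the risk $\delta/(j(j+1))$.

## 4. A worked example

We report no experiments; the following comparison is analytical. Fix $\theta=1/2$ and $\delta$, let $m\to\infty$, and put
$$N=\lceil e^{\sqrt m}\rceil,\qquad G=\sqrt{\ln N/(2m)}=\Theta(m^{-1/4}).$$
The stream is i.i.d. and the language consists of $N+1$ independent items. One has true support $1/2+m^{-1/3}$. The other $N$ are noise, with true support $p=1/2-1.1G$.

With probability tending to 1, no noise item is observed above $p+1.05G$, by Hoeffding's inequality. For fixed $0<c<1$, the binomial estimate (A.2) and independence show that, with probability tending to 1, there are $N^{1-c^2+o(1)}$ noise items observed within $1/m$ of $p+cG$. Consequently:

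- **Uniform deviation bounds** [1,3,4,5] must cover the deviations of all noise items. However sharply they are computed, they need $\varepsilon\ge(1-o(1))G$.
- **Two-step selection**, as in [10], retains at least the items observed above $1/2-G$. There are $N^{0.99+o(1)}$ of them, so the correction in the second step is at least $0.99G$ for large $m$.
- **The shell bound** [6] finds $N^{0.64+o(1)}$ items near $1/2-0.5G$. It therefore allows a deviation of $(0.8+o(1))G$ from that true support, and needs $\varepsilon\ge(0.3-o(1))G$.
- **The band** has half-width $O(m^{-1/2})$ and is empty. Corollary 1 applies with $\varepsilon=0$.

Since $m^{-1/3}=o(G)$, the first three approaches secure $\mathtt P=1$ at the price of $\mathtt R=0$, with probability tending to 1. The band certifies $\mathtt P=\mathtt R=1$, without being told that the items are independent.

## 5. Related works

Lowering the threshold on a sample goes back to Toivonen [2]. Riondato and Upfal [3] brought in the VC dimension, and Riondato and Vandin [4] restricted it to the negative border. The strongest mining method we know for perfect precision is TFP-R, based on MCRapper [5]. Its leading term is twice an estimated Rademacher average of all patterns not yet reported. Theorem 3 replaces this family by a thin slice of it, and allows drift. Its confidence term has a larger constant, so we do not claim a smaller numerical value on every data set. Local Rademacher complexities [11] also restrict the class, but to functions of small variance or risk.

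The closest earlier work is the computable shell bound of Langford and McAllester [6], for finite classes and i.i.d. data. The idea of counting observed values in a band whose width is independent of the class size is theirs. They bound the deviation of a hypothesis through the count in a band of width $O(\sqrt{\ln(m/\delta)/m})$ around its *true* value. That value is unknown, so a decision at $\theta$ must take the worst case over all shells on one side of $\theta$. Theorems 1 and 2 show that every shell except the one at $\theta$ can be ignored, even an infinite one. They also remove the terms in $\ln m$ and allow drift, and Theorem 7 allows dependence.

In multiple testing, two-step procedures [10] and locally simultaneous inference [12] discard implausible hypotheses through a preliminary simultaneous bound. The selection window then widens with the family. Conditionalized Bonferroni procedures [13,14] count only the small $p$-values, but their guarantees require independence between tests or other conditions on their dependence. We require no such condition between patterns.

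Several ingredients of our proofs are classical. Lemma 1(i) is a form of Doob's maximal inequality. Lemma 1(ii) is in the spirit of comparison inequalities for tangent sequences [15]. Theorem 4 uses the truncated second moment method of sparse detection [16].

## 6. Conclusion

The threshold shift that ensures perfect precision or recall can be computed from the patterns observed in one thin band. This holds for any countable language, for independent transactions under arbitrary drift, and, in its counting form, for streams of bounded memory. In the independent case, the shift and the band width have optimal leading constants in the regimes of Section 3.3. For i.i.d. streams, under the conditions of Theorem 6, an empty band certifies the exact answer at a constant-factor cost in data.

We leave open whether the factor 2 in Theorem 3 can be reduced, and what the best dependence on $\gamma$ is for Markov streams.

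## Appendix A

### A.1. Proof of Theorem 3

We treat precision. Recall follows on replacing $\xi_i$ by $1-\xi_i$ and $\theta$ by $1-\theta$, which preserves the band and its Rademacher average.

Write $\mathcal B=\mathcal B(v,\delta)$, $\widehat R=\widehat R(\mathcal B)$, and
$$\omega=mw(v,\delta),\qquad d=m\varepsilon/2,\qquad g=d-2\sqrt{3V}.$$
Since $t>2$, we have $2\sqrt V\le\omega-1$, and hence $2\sqrt{V+\omega}\le\omega+1$. Since $\varepsilon/2\le\min(v,1-v)$, we have $d\le2V$. For $z\in[0,1]^m$, the inequality $z_i^2\le z_i$ gives
$$\sum_i(z_i-v)^2\le V+\Big|\sum_i(z_i-v)\Big|.\tag{A.1}$$

Call $T$ a *witness* if $\rho_X(T)\le\theta$ and $\rho_S(T)\ge\theta+\varepsilon$. Let $A$ be the event that a witness exists and $m\widehat R\le d-4\omega$. It suffices to show $\Pr[A]\le\delta$. Draw uniform signs $\sigma_i$ independently of $S$, and put
$$U(T)=2\sum_{\sigma_i=1}(\xi_i(T)-v),\qquad W(T)=2\sum_{\sigma_i=-1}(v-p_i(T)),$$
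$$D(T)=\sum_i\sigma_i(\xi_i(T)-v).$$

*Step 1: a constant fraction of the signs are typical.* Fix $S\in A$ and a witness $T$. Then $U(T)=y+D(T)$, where $y=\sum_i(\xi_i(T)-v)\ge d$. By (A.1) and Hoeffding's inequality for signs, with probability at least $1-e^{-2}$,
$$U(T)\ge y-2\sqrt{V+y}\ge d-2\sqrt{V+d}\ge g.$$
Here we used that $y-2\sqrt{V+y}$ is nondecreasing, as $V\ge1$. The same argument, with $z_i=p_i(T)$ and $y=m(v-\rho_X(T))\ge d$, gives $W(T)\ge g$ with probability at least $1-e^{-2}$.

If $\mathcal B\ne\emptyset$, then $\sup_{\mathcal B}D$ has mean $m\widehat R$. By the Efron–Stein inequality [8, Chapter 3], a supremum of sums $\sum_i\sigma_ia_i$ has variance at most $2\sup_a\sum_ia_i^2$. By (A.1), this is at most $2(V+\omega)$ here. Cantelli's inequality then shows that, with probability at least $2/3$, every $T'\in\mathcal B$ satisfies
$$D(T')\le m\widehat R+2\sqrt{V+\omega}\le d-3\omega+1.$$
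If $\mathcal B=\emptyset$, this statement is vacuous.

Let $A'$ be the event that some witness has $U,W\ge g$, and that $D\le d-3\omega+1$ throughout $\mathcal B$. We have shown
$$\Pr[A']\ge(2/3-2e^{-2})\Pr[A]\ge\tfrac38\Pr[A].$$

*Step 2: $A'$ is unlikely.* Reveal the signs at time 0. Then reveal the transactions with sign $+1$, followed by those with sign $-1$. Lemma 2 applies to this filtration, conditionally on the signs.

For $T$ with $\rho_X(T)\le\theta$, let $\tau=\tau_T$ be its stopping time at level $v$. On $\{\tau\le m\}$, put
$$a_\pm=\mathbb E\Big[\sum_{\sigma_i=\pm1}(\xi_i(T)-v)\ \Big|\ \mathcal F_\tau\Big].$$
Then $-1<a_++a_-\le0$ and $\mathbb E[D(T)\mid\mathcal F_\tau]=a_+-a_-$. Define the $\mathcal F_\tau$-measurable event
$$H_T=\{\tau\le m,\ a_+-a_-\ge g-1\}.$$

We claim that $A'\subseteq\bigcup_TH_T$. A witness with $U,W\ge g$ has $\tau\le m$. If no transaction of sign $-1$ has been revealed by time $\tau$, then $a_-=-W/2$, so $a_+-a_->W-1$. Otherwise $a_+=U/2$, so $a_+-a_-\ge U$. This proves the claim.

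On $H_T$, the conditional variance of $D(T)$ equals that of the count, so it is at most $V$. By Lemma 2(iii) and (3), with conditional probability at least $1-\delta/4-\delta/8$, we have both $T\in\mathcal B$ and
$$D(T)\ge g-\omega\ge d-\sqrt3(\omega-1)-\omega>d-3\omega+1.$$
These two facts exclude $A'$. Hence $\Pr[A'\mid\mathcal F_\tau]\le3\delta/8$ on $H_T$.

It follows that $\min_k\Pr[A'\mid\mathcal F_k]\le3\delta/8$ almost surely on $A'$. Lemma 1(i) gives $\Pr[A']\le3\delta/8$, and Step 1 gives $\Pr[A]\le\delta$. □

### A.2. Proof of Theorem 4

Put $\ell=\ln(L/\delta)$ and $q=\theta+c\varepsilon_0$. Let $P_0$ be the law of the sample when all items occur independently with probability $\theta$. Let $P_i$ be the law obtained by changing the probability of item $i$ to $q$.

Let $F$ be the event that some item is reported. When all items occur independently with probability $\theta'<\theta$, this event has probability at most $\delta$. Letting $\theta'\uparrow\theta$ gives $P_0(F)\le\delta$.

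Under $P_0$, the likelihood ratios $\Lambda_i=dP_i/dP_0$ are i.i.d. with mean 1. Put $K=e^{c\ell}$. Each truncation $\Lambda_i\mathbf 1_{\Lambda_i\le K}$ has mean at most 1 and variance at most $K$. By the Cauchy–Schwarz inequality,
$$\frac1L\sum_iP_i(F)\le P_1(\Lambda_1>K)+\mathbb E_0\Big[\mathbf 1_F\,\frac1L\sum_i\Lambda_i\mathbf 1_{\Lambda_i\le K}\Big]\le P_1(\Lambda_1>K)+\delta+\sqrt{\delta K/L}.$$
The last term equals $e^{-(1-c)\ell/2}$ and tends to 0.

Under $P_1$, the variable $\ln\Lambda_1$ has mean $m\,\mathrm{kl}(q,\theta)=(c^2+o(1))\ell$ and variance
$$mq(1-q)\ln^2\frac{q(1-\theta)}{\theta(1-q)}=O(\ell).$$
Since $c^2<c$, Chebyshev's inequality gives $P_1(\Lambda_1>K)\to0$. Thus $P_i(F)\le\delta+o(1)$ for some $i$.

For recall, take $q=\theta-c\varepsilon_0$, and let $F$ be the event that some item is discarded. □

### A.3. Proof of Theorem 6

Put $u=\theta(1-\theta)$, so that $nu\ge Ct$, where $t=\ln(8/\delta)>1$. In this proof, $o(1)$ denotes a quantity that tends to 0 as $C\to\infty$, uniformly in all other parameters. For large $C$,
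$$w(\theta,\delta)\le2\sqrt{ut/m}\le2\sqrt{ut/(Cn)}.$$

From a sample $S$ of size $m$, draw at random four disjoint subsamples of size $n$. Unconditionally, they are four independent i.i.d. samples. Plain mining therefore errs on all four with probability at most $\delta^4$. We now bound this probability from below, given that the band of $S$ is not empty.

Fix such an $S$ and a pattern $T$ in its band, and put $a=\rho_S(T)$. Let $J$ be the set of integers in $(n\theta,n\theta+\sqrt{nu}\,]$ if $T\notin X_\theta$, and in $[n\theta-\sqrt{nu},n\theta)$ otherwise. Then $|J|\ge\sqrt{nu}-1$, and plain mining errs on any subsample in which the count of $T$ lies in $J$.

Write $b_r(j)=\binom rja^j(1-a)^{r-j}$. Given $S$, the four counts equal $s_1,\dots,s_4$ with probability
$$\frac{b_{m-4n}(ma-\sum_is_i)}{b_m(ma)}\ \prod_{i=1}^4b_n(s_i).$$
For $0<j<r$, Stirling's formula gives [17, Chapter 10, Lemma 7]
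$$\frac{e^{-r\,\mathrm{kl}(j/r,a)}}{\sqrt{8j(1-j/r)}}\le b_r(j)\le\frac{e^{-r\,\mathrm{kl}(j/r,a)}}{\sqrt{2\pi j(1-j/r)}}.\tag{A.2}$$

For $s_i\in J$ we have $|s_i-na|\le\sqrt{nu}\,(1+2\sqrt{t/C})$. Hence each of the frequencies $a$, $s_i/n$ and $a'=(ma-\sum_is_i)/(m-4n)$ equals $\theta+o(1)u$. Each such frequency $y$ lies in $(0,1)$ and satisfies $y(1-y)=(1+o(1))u$. By (1),
$$n\,\mathrm{kl}(s_i/n,a)\le1+o(1)t,\qquad(m-4n)\,\mathrm{kl}(a',a)\le o(1)t.$$
Substituting in (A.2) gives
$$\sum_{s\in J}b_n(s)\ge\frac{e^{-o(1)t}}{e\sqrt8},\qquad\frac{b_{m-4n}(ma-\sum_is_i)}{b_m(ma)}\ge\frac{\sqrt\pi}2\,e^{-o(1)t}.$$

We have $2(e\sqrt8)^4/\sqrt\pi<4000$. So, for $C$ large enough, all four counts lie in $J$ with conditional probability at least $e^{-t/10}/4000$. Therefore
$$\Pr[\mathcal B(\theta,\delta)\ne\emptyset]\le4000\,\delta^4(8/\delta)^{1/10}\le\delta,$$
where the last inequality uses $\delta\le1/20$. □
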